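# When Do Truthful Auctions with Multiplicative-Weights Bidders Need Randomization?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a single truthful auction that is repeated $T$ times. The bidders have persistent values on a grid of mesh $1/\Delta$, run multiplicative weights, and never overbid. Aggarwal, Gupta, Perlroth and Velegkas (2024) showed that with two bidders, deterministic auctions can leave the runner-up underbidding forever, and that randomization restores the lost revenue.

We show that on fine grids the need for randomization depends on the number of bidders. With two bidders and any learning rates, *every* deterministic auction loses an absolute constant per round against the second-price benchmark on some value profile, once the grid is fine and the horizon long. With three or more, the low-order digits of the bids can replace the auctioneer's coins. In particular, for i.i.d. regular priors of bounded density and a fixed number $n\ge3$ of bidders, a deterministic auction earns Myerson's revenue in the limit, up to $O(\Delta^{-1/4})$.

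Finally, we determine the optimal worst-case auctioneer regret of a fixed auction when the learning rate is $1/\sqrt T$ and $\Delta\ge T^4$. For two bidders it is $\widetilde\Theta(T^{5/6})$, so the known $\widetilde O(T^{3/4})$ bound cannot be made independent of the grid. When at least three values are $1/\sqrt\Delta$ or more, it is again $\widetilde\Theta(T^{5/6})$, and a deterministic auction attains it.

## 1 Introduction

A seller of one item who faces rational bidders with independent values has no use for coins, since the optimal auction of Myerson (1981) is deterministic. Learning bidders change this. Kolumbus and Nisan (2022) studied two bidders who run Multiplicative Weights Update (MWU) in a repeated second-price auction (SPA). The high bidder soon outbids the low bidder's value. From then on all of the low bidder's bids earn zero, so she stops learning, and the price stays below her value.

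Aggarwal et al. (2024) extended this failure of convergence to general deterministic truthful auctions with two bidders. They also gave a remedy: occasionally offer a bidder a random price, so that truthful bidding becomes strictly best. For a fixed auction, the resulting revenue loss is $\widetilde O(\Delta^{3/2}T^{3/4})$.

Their revenue separation compares randomized auctions with two-bidder SPA with a reserve, and their rates treat the grid as a constant. This leaves two questions. Is randomization really needed for revenue? And how small can the loss be when values are nearly continuous?

We answer both for an auctioneer who uses the same auction in every round. With two bidders randomization is needed. With three it is not, provided the grid is fine and the third value is not essentially zero. We keep the model of these two papers: values are persistent, feedback is full, and nobody bids above her value.

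### 1.1 Our Results and Techniques

The *auctioneer regret* is $T$ times the second-highest value, minus the expected revenue. Call a bidder *active* if her value is at least $1/\sqrt\Delta$. For learning rate $1/\sqrt T$ and $\Delta\ge T^4$, the optimal worst-case regret of a fixed auction is as follows. The notation hides only absolute constants and powers of $\log T$.

| | Two bidders | $n\ge3$ bidders, at least three active |
|---|---|---|
| Deterministic | $\Theta(T)$ | $\widetilde\Theta(T^{5/6})$ |
| Randomized | $\widetilde\Theta(T^{5/6})$ | $\widetilde\Theta(T^{5/6})$ |

**Limitations with Two Bidders.** Section 3 proves linear regret for all deterministic auctions, with a constant independent of the grid and the learning rates. Showing that the runner-up underbids is not enough, since the auction might compensate by marking up her bid. Moreover, the dynamics make her bid depend on her opponent's value, so Myerson's argument does not apply directly. We use a covering argument to convert regret guarantees into a static property of the auction: the higher bid must almost always win. We then show that such an auction cannot teach the runner-up.

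**The Power of a Third Bidder.** Section 4 gives a deterministic counterpart of the black-box transformation of Aggarwal et al. (2024). If a bidder's low-order digits never affect her own outcome, MWU keeps randomizing them, and they can set the other bidders' prices. With three bidders this can be done without selling the item twice. Outside a small set of values, every bidder then converges to within $O(\Delta^{-1/4})$ of her value, whatever the ratios of the learning rates.

**A Tight Non-Asymptotic Analysis.** Section 5 gives a deterministic auction with regret $\widetilde O(T^{5/6})$ on every profile with three active bidders. It also proves that no fixed randomized auction does better. The $\Omega(T^{3/4})$ lower bound of Aggarwal et al. (2024) assumes a truthful high bidder and has a constant that depends on $\Delta$. In our lower bound all bidders learn, and the constant is absolute.

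### 1.2 Related Work

The closest works are Kolumbus and Nisan (2022) and Aggarwal et al. (2024). We take from the latter both the notion of auctioneer regret and the idea of teaching bidders through occasional random prices. When values are redrawn in each round, Feng et al. (2021) prove convergence to truthful bidding in SPA. Also with redrawn values, Braverman et al. (2018) and Cai et al. (2023) show how a seller can exploit mean-based learners, and Zhao (2026) designs learners that resist such exploitation.

Using some agents' reports as randomness for others is an old idea. Aggarwal et al. (2011) and Ben-Zwi et al. (2015) derandomize digital-goods auctions through hat puzzles. Chen et al. (2019) purify Bayesian mechanisms with independent atomless types. Adding reports modulo an integer is a jointly controlled lottery (Aumann and Maschler, 1995), which Walsh (2023) uses to derandomize mechanisms. Our first construction also resembles impartial nomination (Holzman and Moulin, 2013). In our setting the values are fixed, so the randomness must come from the learners and must survive their learning.

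Our lower bounds use two classical tools: the covering proof of the one-sided Hardy–Littlewood maximal inequality (Riesz, 1932), and averaging with equal-revenue weights, as in Goldberg et al. (2006).

## 2 Model

There are $n$ bidders with persistent values $v_i\in B_\Delta=\{0,1/\Delta,\dots,1\}$. An auction $A=(x,p)$ maps bids in $B_\Delta^n$ to allocation probabilities, with $\sum_i x_i\le1$, and to payments. Bidder $i$ has utility $u_i=v_ix_i-p_i$, and the revenue is $\mathrm{Rev}=\sum_ip_i$.

An auction is *truthful* if bidding one's value is a dominant strategy and gives non-negative utility. It is *deterministic* if every $x_i$ takes values in $\{0,1\}$. We assume $p_i(0,b_{-i})=0$. This is without loss of generality: $p_i(0,b_{-i})$ is non-positive, and subtracting it from $p_i$ preserves truthfulness and the dynamics without lowering revenue.

The same auction is run for $T$ rounds. A bid $b\in B_\Delta$ is *admissible* for bidder $i$ if $b\le v_i$. In round $t$ she draws an admissible bid $b_i^t$, independently of the others given the history, from
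$$\mu_i^t(b)\propto\exp\Big(\eta_i\sum_{\tau<t}u_i^\tau(b)\Big),\qquad u_i^\tau(b)=u_i(b,b_{-i}^\tau).$$
Here $\eta_i\in(0,1]$ is her learning rate. We write $N=T\min_i\eta_i$ and assume $N\ge1$. The usual rate $1/\sqrt T$ gives $N=\sqrt T$.

With $v_{(k)}$ denoting the $k$-th highest value, the auctioneer regret is
$$\mathrm{Reg}_T(A;v)=Tv_{(2)}-\mathbb E\sum_{t=1}^T\mathrm{Rev}(b^t).$$

We use the following standard properties of MWU.

**Lemma 2.1 (MWU in Truthful Auctions).** *For every bidder $i$:*

*(a) For admissible $b<b'$, the ratio $\mu_i^t(b)/\mu_i^t(b')$ is at most $1$ and is non-increasing in $t$.*

*(b) If $z$ is admissible and a fraction $\rho$ of the admissible bids are at least $z$, then*
$$\mathbb E\sum_t\big(u_i^t(z)-u_i^t(b_i^t)\big)_+\le\frac2{\eta_i}\ln\frac1\rho.$$

*(c) $\frac1T\mathbb E\sum_t\big(u_i^t(v_i)-u_i^t(b_i^t)\big)\le4\ln(2N)/N$.*

The appendices contain all proofs.

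## 3 Deterministic Auctions with Two Bidders

Our first result rules out every deterministic auction, including asymmetric ones and ones whose prices are not monotone in the opponent's bid.

**Theorem 3.1 (Linear Regret with Two Bidders).** *There are absolute constants $c_0,C_0>0$ such that, if $\Delta,N\ge C_0$, every deterministic truthful auction $A$ for two bidders has a profile $v$ with $\mathrm{Reg}_T(A;v)\ge c_0T$.*

The proof has two steps. First, by Lemma 2.1(a), a bid distribution is a mixture of uniform distributions on intervals that end at the bidder's value. A regret guarantee therefore gives an inequality on some interval ending at each value. A subfamily of these intervals tiles the bid space, and summing over it removes the dynamics from the inequality. Equal-revenue weights then cancel any gain from markups. We conclude that the higher bid wins on almost all bid profiles.

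Second, in such an auction a typical low bidder learns only from her opponent's mistakes. If the opponent learns at least as fast, these mistakes change her log-weights by only $O(1)$ in expectation. This step also gives the following statement.

**Proposition 3.2 (No Deterministic Repair of SPA).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\Delta,N\ge C_0$, and let $A$ be a deterministic truthful auction for two bidders in which a highest bidder wins on all but a $c_0$ fraction of bid profiles. Then on at least $1/100$ of the value profiles, the low bidder underbids by at least $c_0$ in expectation in every round.*

## 4 The Value of a Third Bidder: The Asymptotic Case

We now show that such a repair is possible once $n\ge3$. Fix an integer $M\ge2$. The *cell* of a bid $b$ is $c(b)=\lfloor Mb\rfloor$, its *rounding* is $\bar b=c(b)/M\in B_M$, and its *digit* is $\Delta b\bmod M^2$.

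**Definition 4.1 (Cell Auction).** A cell auction quotes each bidder $i$ a price $\theta_i(b_{-i})\in B_M\cup\{\infty\}$. She wins and pays this price if $b_i\ge\theta_i$, and otherwise gets and pays nothing. The prices must never produce two winners.

Cell auctions are deterministic and truthful. A cell is *full* for a bidder if it contains at least $M^2$ of her admissible bids. If $\Delta\ge M^3$, every cell below her *top cell* $c(v_i)$ is full.

**Lemma 4.2 (Digits Are Never Learned).** *In a cell auction, condition on the history and on the cells of the current bids. Then the bids are independent, and each is uniform on the admissible bids in its cell. If a set of bidders includes one who bids in a full cell, the sum of their digits modulo $M^2$ takes each value with probability between $1/(2M^2)$ and $2/M^2$.*

A bidder's price cannot depend on her own digit. So if her digit alone could trigger an offer to someone else, she might win at the same time. We avoid this by requiring two digits to agree.

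**Definition 4.3 (Nomination Auction).** Let $M\ge n\ge3$. Let $A$ be a deterministic truthful auction on $B_M$ in which the winner pays her lowest winning bid. Identify the digits $0,\dots,nM-1$ with the pairs $(i,k)\in[n]\times[M]$. Such a digit *nominates* bidder $i$ at price $k/M$, and all other digits are *silent*. The auction $A'$ sets bidder $i$'s price from the other bidders' digits:

1. If all are silent, her price is her threshold in $A$ against $\bar b_{-i}$.
2. If at least two are not silent, and all of these nominate $i$, her price is the one named by the nominator of lowest index.
3. Otherwise her price is $\infty$.

Call a value *generic* if its top cell is full. At most $(M+1)M^2$ values are not generic.

**Theorem 4.4 (Deterministic Black-Box Transformation).** *Let $M\ge n\ge3$ and $\Delta\ge M^4$. Then $A'$ is a cell auction, and $A'(b)=A(\bar b)$ on all but a $2n^2/M$ fraction of bid profiles.*

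*If all values are generic and $N\to\infty$, the last-round bid of each bidder $i$ converges in law to the uniform distribution on $B_\Delta\cap[\bar v_i,v_i]$. The last-round outcome equals $A(\bar v)$ with probability at least $1-2n^2/M-o(1)$.*

Applying this to SPA with a reserve gives a revenue guarantee.

**Corollary 4.5 (Myerson's Revenue without Randomization).** *Let $n\ge3$ values be drawn i.i.d. from a regular distribution on $B_\Delta$ with point masses at most $\kappa/\Delta$. There is a deterministic truthful auction, independent of $T$ and the learning rates, whose expected last-round revenue as $N\to\infty$ is at least Myerson's optimal revenue minus $O\big((n^2+n\kappa)\Delta^{-1/4}\big)+o(1)$.*

## 5 Optimal Regret in the Finite Time Horizon Setting

The nomination auction has exceptional values, and it wastes revenue, since one digit can block a sale while two are needed to teach. Our second construction addresses both problems by taking the digits only from bidders who are out of contention.

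**Definition 5.1 (Finalist Auction).** Rank the bidders by cell, breaking ties by index. The first two are the *finalists*. The *seed* $s$ is the sum of the other bidders' digits modulo $M^2$.

- If $s\ge2M$, the top-ranked bidder wins.
- The $2M$ remaining seeds encode a choice of finalist (the one of lower or of higher index) and a number $k\in[M]$. The chosen finalist wins if her cell is at least $k$. Otherwise the other finalist wins.

The winner pays $k^*/M$, where $k^*$ is the lowest cell with which she would have won.

**Theorem 5.2 (Regret of the Finalist Auction).** *Let $n\ge3$, $M\ge2$ and $\Delta\ge M^7$. The finalist auction $A$ is deterministic and truthful. If the bidders share a learning rate and at least three are active, then*
$$\frac{\mathrm{Reg}_T(A;v)}T\le\frac{12}M+6\sqrt{\frac{M\ln(2N)}N}.$$
*For $n=2$, the randomized auction that draws $s$ uniformly satisfies the same bound for all $\Delta$ and $v$.*

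The main issue is that the third bidder might converge to a top cell that is not full, which would spoil the seed. If her value is close to the second-highest value, this is harmless, because her bid supports the price. Otherwise, we show that the top two bidders usually outbid her before she gets there.

**Corollary 5.3.** *Suppose that the bidders share a learning rate and at least three are active.*

*(a) For fixed $\Delta\ge2^7$, the choice $M=\lfloor\Delta^{1/7}\rfloor$ gives $\limsup_{N\to\infty}\mathrm{Reg}_T/T\le O(\Delta^{-1/7})$.*

*(b) For rate $1/\sqrt T$, large $T$ and $\Delta\ge T^{7/6}$, the choice $M=\lfloor(N/\ln(2N))^{1/3}\rfloor$ gives $\mathrm{Reg}_T\le O(T^{5/6}\log^{1/3}T)$.*

Some condition on the third value is necessary. If all but two values are zero, Theorem 3.1 applies.

Next, we show that randomization cannot improve the exponent.

**Theorem 5.4 (Lower Bound for All Fixed Auctions).** *There are absolute constants $c_0,C_0>0$ such that, if $N\ge C_0$ and $\Delta\ge N^{1/3}\ln^3N$, every truthful auction $A$ for two bidders has a profile $v$ with*
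$$\mathrm{Reg}_T(A;v)\ge\frac{c_0T}{N^{1/3}\ln^{7/3}N}.$$

The idea is that an auction with per-round regret $\varepsilon$ can misallocate only with probability $\widetilde O(\varepsilon)$. A typical low bidder then loses $\widetilde O(\varepsilon w^2)$ per round by shading her bid by $w$. She therefore shades by about $(\varepsilon N)^{-1/2}$, and this quantity must itself be $\widetilde O(\varepsilon)$.

At rate $1/\sqrt T$ the bound is $\widetilde\Omega(T^{5/6})$. In particular, a guarantee of the form $\widetilde O(\Delta^aT^{3/4})$ for fixed auctions requires $a\ge1/2$. The bound also holds over the profiles covered by Corollary 5.3.

**Corollary 5.5 (Optimality of the Finalist Auction).** *Let $n\ge3$, let all rates be $1/\sqrt T$, and let $\Delta\ge T^4$. Every truthful auction has regret $\Omega(T^{5/6}/\log^{7/3}T)$ on some profile with three active bidders.*

## 6 Conclusion

For a fixed auction on a sufficiently fine grid, randomization lowers the worst-case regret from linear to $\widetilde\Theta(T^{5/6})$ with two MWU bidders. With three active bidders it saves at most logarithmic factors.

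Our deterministic constructions rely on MWU treating payoff-equivalent bids equally, and we do not claim them for all mean-based learners. Our lower bounds rely on the auction being fixed. We leave open the optimal regret of auction schedules on fine grids, and the incentives of users who report values to their learners in our auctions.

## References

- G. Aggarwal, A. Fiat, A. Goldberg, J. Hartline, N. Immorlica, M. Sudan. Derandomization of auctions. *Games and Economic Behavior*, 2011.
- G. Aggarwal, A. Gupta, A. Perlroth, G. Velegkas. Randomized truthful auctions with learning agents. *NeurIPS*, 2024. arXiv:2411.09517.
- R. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- O. Ben-Zwi, I. Newman, G. Wolfovitz. Hats, auctions and derandomization. *Random Structures and Algorithms*, 2015.
- M. Braverman, J. Mao, J. Schneider, S. M. Weinberg. Selling to a no-regret buyer. *EC*, 2018.
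- L. Cai, S. M. Weinberg, E. Wildenhain, S. Zhang. Selling to multiple no-regret buyers. arXiv:2307.04175, 2023.
- Y.-C. Chen, W. He, J. Li, Y. Sun. Equivalence of stochastic and deterministic mechanisms. *Econometrica*, 2019.
- E. Elkind. Designing and learning optimal finite support auctions. *SODA*, 2007.
- Z. Feng, G. Guruganesh, C. Liaw, A. Mehta, A. Sethi. Convergence analysis of no-regret bidding algorithms in repeated auctions. *AAAI*, 2021.
- A. Goldberg, J. Hartline, A. Karlin, M. Saks, A. Wright. Competitive auctions. *Games and Economic Behavior*, 2006.
- R. Holzman, H. Moulin. Impartial nominations for a prize. *Econometrica*, 2013.
- Y. Kolumbus, N. Nisan. Auctions between regret-minimizing agents. *WWW*, 2022.
- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.*, 1932.
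- T. Walsh. Mechanisms that play a game, not toss a coin. arXiv:2308.10413, 2023.
- J. Zhao. From no-regret to strategically robust learning in repeated auctions. arXiv:2601.03853, 2026.

## A Omitted Details from Section 2

Fix a bidder with value $v$ and the other bids, and regard $x,p,u$ as functions of her bid. For $a\le b$, truthfulness gives
$$a\,(x(b)-x(a))\le p(b)-p(a)\le b\,(x(b)-x(a)).\tag{1}$$
Thus $x$ and $p$ are non-decreasing and $0\le p(b)\le b\,x(b)$. In particular, revenue never exceeds the highest bid. For $a\le b\le v$, (1) gives
$$(v-b)(x(b)-x(a))\le u(b)-u(a)\le(v-a)(x(b)-x(a)).\tag{2}$$

**Proof of Lemma 2.1.** Part (a) holds because $u$ is non-decreasing on admissible bids, by (2).

For (b), let $P_t$ be the mass that $\mu_i^t$ puts on $[z,v_i]$, and let $r_t(b)=(u_i^t(z)-u_i^t(b))_+\in[0,1]$. Up to normalization, the update multiplies the weight of each $b<z$ by $e^{-\eta_ir_t(b)}$ and every other weight by at least $1$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
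$$\ln\frac{P_{t+1}}{P_t}\ge-\ln\mathbb E_{b\sim\mu_i^t}\,e^{-\eta_ir_t(b)}\ge\frac{\eta_i}2\,\mathbb E_{b\sim\mu_i^t}\,r_t(b).$$
The left sides sum to at most $\ln(1/\rho)$. Given the history, $b_i^t$ is independent of $r_t$, so taking expectations proves (b).

For (c), let $z$ be the lowest admissible bid that is at least $v_i-1/N$. Then $\rho\ge1/(2N)$, and $u_i^t(v_i)-u_i^t(z)\le1/N$ by (2). Part (b) gives the bound $(1+2\ln(2N))/N\le4\ln(2N)/N$. ∎

## B Omitted Details from Section 3

In this appendix we multiply values, bids and payments by $\Delta$, so that bids are integers. We label the two bidders so that $\eta_1\ge\eta_2$. The arguments of $x_i$ and $p_i$ are always in the order $(b_1,b_2)$. Summing (1) and (2) over consecutive bids gives, for $a\le v$,
$$p(v)\le a\,x(a)+\sum_{k=a+1}^vk\,(x(k)-x(k-1)),\tag{3}$$
$$u(v)\ge\sum_{b<v}x(b),\qquad u(v)-u(a)\le\sum_{b=a+1}^v(x(b)-x(a)).\tag{4}$$

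For use in Corollary 5.5 we allow an *extended model*. In each round a truthful auction is drawn i.i.d., independently of the bids, and the learners observe their utilities in the drawn auction. Lemma 2.1 holds there with the same proof. We then let $A=(x,p)$ denote the mean auction. Revenue, utilities and $(u(z)-u(b))_+=(u(z)-u(b))\mathbf 1[b<z]$ are linear in the auction, so their expectations can be computed using $A$.

A *window at $v$* is a set $\{a,\dots,v\}$ with $0\le a\le v$. A non-negative, non-decreasing function on $\{0,\dots,v\}$ is a non-negative combination of indicators of windows at $v$. Let $f^*(v)$ be the largest average of $f$ over a window at $v$. Then $f$ has expectation at most $f^*(v)$ under every non-decreasing distribution on $\{0,\dots,v\}$.

**Lemma B.1 (Covering).** *On $\{0,\dots,H\}$:*

*(a) Given one window at each point, some subfamily of these windows partitions $\{0,\dots,H\}$.*

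*(b) If $f\ge0$ and $\lambda>0$, then $|\{v:f^*(v)>\lambda\}|\le\sum_bf(b)/\lambda$.*

*(c) If $0\le f\le1$ and $0<\varepsilon<1$, then $\sum_vf^*(v)\le\varepsilon(H+1)+\ln(1/\varepsilon)\sum_bf(b)$.*

*Proof.* For (a), repeatedly take the window at the largest uncovered point. For (b), do the same among the points with $f^*>\lambda$, using windows of average greater than $\lambda$. These windows are disjoint and cover all such points. For (c), integrate (b) over $\lambda\in[\varepsilon,1]$ and use the bound $H+1$ for $\lambda<\varepsilon$. ∎

We measure how often bidder 1 fails to win with a highest bid by
$$m(b)=\sum_{z=b}^\Delta(1-x_1(z,b)),\qquad\mathrm{mis}(A)=\frac1{\Delta^2}\sum_{b=0}^\Delta m(b).$$

**Lemma B.2 (Low Regret Forces Efficiency).** *Let $\max\{1/\Delta,\,4\ln(2N)/N\}\le\varepsilon\le1/e$ and $L=\ln(1/\varepsilon)$. If the average regret per round is at most $\varepsilon\Delta$ at every profile, then $\mathrm{mis}(A)\le C_1\varepsilon L^2$ for an absolute constant $C_1\ge1$.*

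*Proof.* **Step 1: equal values.** Define
$$f_b(z)=x_2(z,b)\mathbf 1[z>b],\qquad D(z)=\sum_bf_b(z).$$
At the profile $(v,v)$ we have $v-\mathrm{Rev}\ge u_1+u_2\ge u_2$. So bidder 2's expected average utility is at most $\varepsilon\Delta$. By Lemma 2.1(c), the bid $v$ would have earned her at most $2\varepsilon\Delta$. By (4), that bid earns at least $D(b_1)$ against $b_1\le v$.

The time-averaged law of $b_1$ is non-decreasing, so $D$ has average at most $2\varepsilon\Delta$ on some window at $v$. This holds for every $v$. Lemma B.1(a) therefore gives $\sum_{z\le H}D(z)\le2\varepsilon\Delta(H+1)$ for every $H$. Applying Lemma B.1(c) to each $f_b$ with $b\le H$, we obtain
$$\sum_{h\le H}\sum_{b\le h}f_b^*(h)\le\varepsilon(H+1)^2+2L\varepsilon\Delta(H+1)=O\big(\varepsilon L\Delta(H+1)\big).\tag{5}$$

**Step 2: unequal values.** Let $d_0=\lceil\varepsilon\Delta\rceil\le2\varepsilon\Delta$. Consider a profile $(h,\ell)$ with gap $d=h-\ell\ge d_0$. Given the history, the bids are independent and have non-decreasing laws. Their time-averaged joint law is thus a mixture of uniform laws on products of windows. Hence there are windows $V$ at $h$ and $W$ at $\ell$ such that, under the uniform law,
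$$\mathbb E_{V\times W}[\ell-\mathrm{Rev}]\le\varepsilon\Delta.$$

Let $k=\min\{|V|,|W|\}$. With probability at least $1/4$, both bids are at most $h-(k-1)/2$. Therefore $(k-1)/8\le\mathbb E_{V\times W}[h-\mathrm{Rev}]\le2d$, and so $k\le17d$.

Let $V'=V\cap(\ell,h]$. This is a window at $h$ of size $\min\{|V|,d\}$. We claim that
$$\frac{|V|}{|V'|}\le\frac{36h}{h-b}\quad\text{for all }b\in W.$$
If $|V|\le17d$, the left side is at most $17$. Otherwise $|W|\le17d$, so $h-b\le18d$, while the left side is at most $2h/d$. This proves the claim.

When $b_1\le\ell$, the revenue is at most $\ell$. Discarding these pairs gives
$$\mathbb E_{V'\times W}[\ell-\mathrm{Rev}]\le\varepsilon\Delta\,|V|/|V'|.$$
For $(z,b)\in V'\times W$ we have $b\le\ell$, $p_1(z,b)\le p_1(h,b)$ and $p_2(z,b)\le hf_b(z)$. Hence
$$\sum_{b\in W}\big(b-p_1(h,b)\big)\le h\sum_{b\in W}\Big(\frac{36\varepsilon\Delta}{h-b}+f_b^*(h)\Big).$$

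The summands do not depend on $\ell$. By Lemma B.1(a), we can partition $\{0,\dots,h-d_0\}$ into such windows $W$. Each of the remaining $d_0$ bids $b\le h$ contributes at most $h$ to the left side. Since $\sum_{j=d_0}^h1/j\le1+L$, for every $h\ge d_0$ we get
$$\frac1h\sum_{b\le h}\big(b-p_1(h,b)\big)\le O(\varepsilon L\Delta)+\sum_{b\le h}f_b^*(h).\tag{6}$$

**Step 3: equal-revenue weights.** Let $\omega(h)=1/(h(h+1))$. Divide (6) by $h+1$ and sum over $d_0\le h\le\Delta$. This range is covered by $O(L)$ intervals of the form $(H/2,H]$. By (5), each contributes $O(\varepsilon L\Delta)$ to the right side. Thus
$$\Sigma:=\sum_{b=0}^\Delta\ \sum_{h\ge\max\{b,d_0\}}\omega(h)\big(b-p_1(h,b)\big)\le O(\varepsilon L^2\Delta).$$

For $a\ge1$ we have $a\sum_{h=a}^\Delta\omega(h)=(\Delta+1-a)/(\Delta+1)$. Together with (3), this gives
$$\sum_{h=a}^\Delta\omega(h)p_1(h,b)\le\frac1{\Delta+1}\sum_{z=a}^\Delta x_1(z,b).$$
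Taking $a=b$ shows that each $b\ge d_0$ contributes at least $m(b)/(\Delta+1)$ to $\Sigma$. Taking $a=d_0$ shows that each $b<d_0$ contributes at least $-1\ge m(b)/(\Delta+1)-2$. Therefore
$$\sum_bm(b)\le(\Delta+1)(\Sigma+2d_0)\le O(\varepsilon L^2\Delta^2).\qquad∎$$

**Lemma B.3 (Efficiency Limits Learning).** *Let $\Delta\ge40$, $0<\sigma<1/160$ and $\mathrm{mis}(A)\le\sigma$. Put $\alpha=0$ if $A$ is deterministic, and $\alpha=160\sigma$ otherwise. For an integer $1\le w\le\Delta/8$ and $\ell\ge w$, define*
$$g_\ell(z)=\min\{x_2(z,\ell),\alpha\}-\min\{x_2(z,\ell-w),\alpha\}.$$
*There is a set $I\subseteq[\Delta/8,\Delta/4]$ of at least $\Delta/20$ values such that, at every profile $(h,\ell)$ with $h\ge3\Delta/4$ and $\ell\in I$, and in every round $t$,*
$$\mathbb E\,\mathrm{Rev}(b^t)\le\mathbb E\,b_2^t+20\sigma\Delta,\tag{7}$$
$$\mathbb E[\ell-b_2^t]\ge\frac w4\exp\Big(-9-\frac{Nw}\Delta\,g_\ell^*(h)\Big).\tag{8}$$

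*Proof.* Let $I$ consist of the $\ell\in[\Delta/8,\Delta/4]$ with $m^*(\ell)\le20\sigma\Delta$. The interval contains at least $\Delta/10$ integers, and Lemma B.1(b) excludes at most $\Delta/20$ of them.

**Revenue.** If $b_1>b_2$, then (3) gives
$$p_1(b_1,b_2)-b_2x_1(b_1,b_2)\le\sum_{z=b_2}^{b_1-1}\big(x_1(b_1,b_2)-x_1(z,b_2)\big)\le m(b_2).$$
If $b_1\le b_2$, the left side is non-positive. Since $p_2\le b_2x_2$, in both cases $\mathrm{Rev}\le b_2+m(b_2)$. Now (7) follows from $\mathbb E\,m(b_2^t)\le m^*(\ell)$.

**Allocation above $\alpha$.** Let $z_0=\lfloor\Delta/2\rfloor$ and $S(b)=1-x_1(z_0,b)$. For $b\le\Delta/4$, monotonicity gives $m(b)\ge\Delta S(b)/4$. By Markov's inequality, at least half of each window at $\ell$ has $S(b)\le160\sigma$. If $A$ is deterministic, these points have $S(b)=0$. So in both cases the set $Q=\{b\le\ell:S(b)\le\alpha\}$ contains at least half of each window at $\ell$.

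Let $y(z,b)=(x_2(z,b)-\alpha)_+$. For $b\in Q$ and $z\le h$, feasibility and (2) give
$$y(z,b)\le\big(x_1(z_0,b)-x_1(z,b)\big)_+\le\frac4\Delta\big(u_1(z_0,b)-u_1(z,b)\big)_+.$$
At least a third of bidder 1's admissible bids are at least $z_0$. Lemma 2.1(b), rescaled by $\Delta$, therefore yields
$$\mathbb E\sum_ty(b_1^t,b_2^t)\,\mathbf 1[b_2^t\in Q]\le\frac{8\ln3}{\eta_1}\le\frac9{\eta_1}.$$

Fix the history and $b_1^t=z$. Both $\mu_2^t(b)$ and $y(z,b)$ are non-negative and non-decreasing in $b\le\ell$, and hence so is their product. The property of $Q$, followed by Chebyshev's sum inequality, gives
$$\sum_{b\in Q}\mu_2^t(b)y(z,b)\ge\frac12\sum_{b\le\ell}\mu_2^t(b)y(z,b)\ge\frac1{2(\ell+1)}\sum_{b\le\ell}y(z,b).$$
Since $2(\ell+1)\le\Delta$, we conclude that
$$\mathbb E\sum_t\sum_{b\le\ell}y(b_1^t,b)\le9\Delta/\eta_1.\tag{9}$$

**Underbidding.** Let $\Lambda=\frac{\eta_2}\Delta\sum_{t=1}^T\big(u_2^t(\ell)-u_2^t(\ell-w)\big)$. Write $x_2=\min\{x_2,\alpha\}+y$ in (4). Against a bid $z$, the utility difference between $\ell$ and $\ell-w$ is then at most $w\,g_\ell(z)+\sum_{b\le\ell}y(z,b)$. By (9) and $\eta_2\le\eta_1$,
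$$\mathbb E\Lambda\le9+Nw\,g_\ell^*(h)/\Delta.$$

By Lemma 2.1(a), in every round each bid in $[\ell-w,\ell]$ has at least $e^{-\Lambda}$ times the largest weight. At least half of these bids are at most $\ell-w/2$. So the mass $P$ that $\mu_2^t$ puts on $[0,\ell-w/2]$ satisfies $P\ge e^{-\Lambda}(1-P)$, and thus $P\ge e^{-\Lambda}/2$. Jensen's inequality now gives (8). ∎

**Proof of Theorem 3.1.** Let $\sigma=e^{-9}/1600$. Choose an absolute constant $\varepsilon<e^{-9}/80$ with $C_1\varepsilon\ln^2(1/\varepsilon)\le\sigma$. Suppose that the average regret is at most $\varepsilon\Delta$ at every profile. For large enough $\Delta$ and $N$, Lemma B.2 gives $\mathrm{mis}(A)\le\sigma$.

Apply Lemma B.3 with $w=\lfloor\Delta/8\rfloor\ge\Delta/10$. Since $A$ is deterministic, $g_\ell=0$. By (8), the expected underbid is at least $e^{-9}\Delta/40$. By (7), the regret in each round is at least $e^{-9}\Delta/80>\varepsilon\Delta$, a contradiction. ∎

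**Proof of Proposition 3.2.** Counting tied bids separately, we have
$$\mathrm{mis}(A)\le\frac{c_0(\Delta+1)^2+\Delta+1}{\Delta^2}\le\frac{e^{-9}}{1600}$$
for small $c_0$ and large $\Delta$. As above, (8) gives an expected underbid of at least $e^{-9}\Delta/40$. It applies to at least $(\Delta/20)(\Delta/4)\ge(\Delta+1)^2/100$ profiles. ∎

## C Omitted Details from Section 4

We return to values in $[0,1]$.

**Proof of Lemma 4.2.** Prices lie in $B_M\cup\{\infty\}$, so two bids in the same cell earn the same utility in every round and always have equal weights. This gives uniformity. Conditioning each bid on its own cell preserves independence.

Among $q\ge M^2$ consecutive integers, each residue modulo $M^2$ occurs between $q/(2M^2)$ and $2q/M^2$ times. This proves the bounds for one bidder in a full cell. Adding independent digits preserves them. ∎

**Proof of Theorem 4.4.** Suppose rule 2 applies to bidder $i$, and let $j\ne i$. At least one nominator of $i$ is different from $j$. So $j$ sees a digit nominating someone other than herself, and her price is $\infty$. If rule 2 applies to nobody, every finite price comes from $A$. In both cases there is at most one winner, so $A'$ is a cell auction.

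When all digits are silent, $A'(b)=A(\bar b)$. A bid that is uniform on at least $M^2$ consecutive grid points is non-silent with probability at most $2n/M$. A union bound proves the claim about bid profiles.

Now let all values be generic, so that every bid lies in a full cell. Consider a bidder $i$ with $\bar v_i>0$. In each round, whatever the history, all other bidders nominate her at price $\bar v_i$ with probability at least $\gamma=(2M^2)^{-(n-1)}$. Rule 2 then applies because $n\ge3$.

Genericity gives $v_i-\bar v_i\ge1/\Delta$. In such a round, the weight of each bid below $\bar v_i$, relative to that of $v_i$, is therefore multiplied by at most $e^{-\eta_i/\Delta}$. This ratio never increases. Its expectation in round $T$ is at most $(1-\gamma\eta_i/(2\Delta))^{T-1}$, which tends to zero as $N\to\infty$.

Thus, with probability $1-o(1)$, every last-round bid lies in its bidder's top cell. Lemma 4.2 gives uniformity there, and the union bound above gives the claim about outcomes. ∎

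**Proof of Corollary 4.5.** Let $M=\lfloor\Delta^{1/4}\rfloor$. The claim is trivial if $M<n$.

For an i.i.d. regular prior, an optimal auction sells to the highest bidder if she meets a reserve $r$, breaks ties by index, and charges her lowest winning bid (Myerson, 1981; see Elkind, 2007, for finite supports). Its price is at most $\max\{r,v_{(2)}\}+1/\Delta$. Let $A$ be the auction of the same form on $B_M$ with reserve $\bar r$. On the bids $\bar v$, it sells whenever the optimal auction does and loses at most $1/M+1/\Delta$.

Some value is non-generic with probability at most $n\kappa(M+1)M^2/\Delta\le2n\kappa/M$. Theorem 4.4 completes the proof. ∎

## D Omitted Details from Section 5

**Proof of Theorem 5.2.** **Step 1: prices.** Fix $b_{-i}$. Let $j(i)$ be the top-ranked bidder other than $i$. Let $s_i$ be the sum modulo $M^2$ of the digits of everyone except $i$ and $j(i)$. Whenever $i$ is a finalist, the other finalist is $j(i)$ and the seed is $s_i$. Her allocation is therefore a non-decreasing function of her cell alone, so the finalist auction is a cell auction.

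Write $c_i$ for bidder $i$'s current cell and $c_{(k)}$ for the $k$-th highest cell. The definition gives two facts.

- **(F1)** The revenue is at least $c_{(3)}/M$. If $s\ge2M$, it is at least $c_{(2)}/M$.
- **(F2)** If $k\in[M]$ exceeds the cell of everyone except possibly $i$ and $j(i)$, then some value of $s_i$ makes $i$'s price exactly $k/M$.

Rename the bidders so that $v_1\ge v_2\ge v_3\ge\cdots$, keeping the original indices inside the auction. Call a round *bad* if $v_2-v_3>3/M$ and bidder 3 bids in a cell that is not full. Call it *good* otherwise. Only top cells can fail to be full, so in a good round
$$l\in\{1,2,3\}\text{ bids in a cell that is not full}\ \Longrightarrow\ c_l/M\ge v_2-4/M.\tag{10}$$

**Step 2: good rounds.** Condition on the history and the cells in a good round. Let $Y=v_2-c_{(2)}/M\ge0$.

Some $l\in\{1,2,3\}$ is not a finalist. If her cell is not full, (10) and (F1) give $v_2-\mathrm{Rev}\le4/M$. If it is full, Lemma 4.2 gives $\Pr[s<2M]\le4/M$. In both cases,
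$$\mathbb E[v_2-\mathrm{Rev}]\le Y+4/M.\tag{11}$$

Next let $r=\sum_{i=1}^2\big(u_i^t(v_i)-u_i^t(b_i^t)\big)$, a sum of non-negative terms. We claim that
$$\mathbb E\,r\ge\frac{(Y-4/M)_+^2}{4M}.\tag{12}$$
Choose $i\in\{1,2\}$ who is not top-ranked, and choose $l\in\{1,2,3\}\setminus\{i,j(i)\}$. Then $c_i,c_l\le c_{(2)}$. If $l$'s cell is not full, (10) gives $Y\le4/M$, and (12) is trivial.

Otherwise, consider an integer $k$ with $c_{(2)}<k\le Mv_2$. By (F2) and Lemma 4.2, bidder $i$ is quoted $k/M$ with probability at least $1/(2M^2)$. She then loses and forgoes at least $v_2-k/M$. These events are disjoint, so
$$\mathbb E\,r\ge\frac1{2M^2}\sum_{q\ge1}(Y-q/M)_+\ge\frac{(Y-1/M)_+^2}{4M}.$$
This proves (12).

Now remove the conditioning and average over rounds. By (12) and Lemma 2.1(c),
$$\mathbb E\big[(Y-4/M)_+^2\,\mathbf 1_{\rm good}\big]\le32M\ln(2N)/N.$$
The Cauchy–Schwarz inequality and (11) then give
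$$\frac{\mathrm{Reg}_T}T\le\frac8M+6\sqrt{\frac{M\ln(2N)}N}+\Pr[\text{bad}].\tag{13}$$

**Step 3: bad rounds.** It remains to show $\Pr[\text{bad}]\le4/M$. We may assume that $v_2-v_3>3/M$ and that bidder 3's top cell $k$ is not full. Then $v_3-k/M\le M^2/\Delta$. She is active, so she has more than $\sqrt\Delta\ge M^2$ admissible bids, and hence $k\ge1$.

Let $e^{\Lambda_t}$ be the ratio, in round $t$, between her weight on a bid in cell $k$ and her weight on a bid in cell $k-1$. Cell $k-1$ contains at least $M^6$ bids. So when $\Lambda_t\le1$, the round is bad with conditional probability at most $e/M^4\le1/M$.

We have $\Lambda_1=0$. The quantity $\Lambda_t$ changes only when bidder 3's price is $k/M$, which requires $\min\{c_1,c_2\}\le k$. It then increases by at most $\eta M^2/\Delta$. For $i\in\{1,2\}$, let $K_i$ count the rounds with $\Lambda_t\le1$ and $c_i\le k$. By Markov's inequality,
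$$\Pr[\exists t:\Lambda_t>1]\le\frac{\eta M^2}\Delta\,\mathbb E[K_1+K_2].\tag{14}$$

Condition on the history and on $c_i$ in a round counted by $K_i$. With probability at least $1/2$, bidder 3 bids in a full cell. In that event $s_i$ includes a digit from a full cell. Indeed, if $j(i)\ne3$, it includes bidder 3's digit. If $j(i)=3$, it includes the digit of the other member of $\{1,2\}$, whose cell is at most $k$ and hence below her top cell.

Only bidders 1 and 2 can bid above cell $k$, so (F2) applies to $k+1$. Bidder $i$ is thus quoted $(k+1)/M$ with probability at least $1/(4M^2)$, and she then forgoes at least $2/M$. Apply Lemma 2.1(b) with $z$ the lowest bid in cell $k+1$, for which $\rho\ge1/M$. This gives
$$\frac{\mathbb EK_i}{2M^3}\le\frac{2\ln M}\eta.$$
The right side of (14) is therefore at most $8M^5\ln M/\Delta\le3/M$. Hence $\Pr[\text{bad}]\le4/M$, and (13) gives the stated bound.

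**Two bidders.** With a uniform seed, the auction is a mixture of cell auctions, so it is truthful. The second part of (F1) and (F2) still hold. They give (11) and (12) in every round, with no condition on the cells. So (13) holds without its last term. ∎

Corollary 5.3 follows by substituting the stated values of $M$.

**Proof of Theorem 5.4.** We use the integer units and the extended model of Appendix B. Let $\varepsilon=c_0N^{-1/3}\ln^{-7/3}N$, and suppose that the average regret is at most $\varepsilon\Delta$ at every profile. We choose $c_0$ small and then $C_0$ large. The constants in $O(\cdot)$ below depend on neither.

For large $N$, Lemma B.2 applies and $L=\ln(1/\varepsilon)\le\ln N$. Thus $\mathrm{mis}(A)\le\sigma:=C_1\varepsilon L^2$. Let $w=\lceil100e^{10}\sigma\Delta\rceil$, which is $O(\sigma\Delta)$ because $\sigma\Delta\ge1$. For large $N$ we have $\sigma<1/160$ and $w\le\Delta/8$, so Lemma B.3 applies.

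We have $0\le g_\ell\le\alpha\le160\sigma$. Telescoping gives $\sum_{\ell\ge w}g_\ell(z)\le w\alpha$ for each $z$. Lemma B.1(c), rescaled by $\alpha$, yields
$$\sum_{\ell\in I}\sum_{h=0}^\Delta g_\ell^*(h)\le(\Delta+1)\,\alpha\,(\varepsilon\Delta+Lw)=O(L\sigma^2\Delta^2).$$
There are at least $\Delta^2/80$ pairs with $\ell\in I$ and $h\ge3\Delta/4$. One of them therefore has $g_\ell^*(h)=O(L\sigma^2)$. For this pair,
$$\frac{Nw}\Delta\,g_\ell^*(h)=O(NL\sigma^3)=O(N\varepsilon^3L^7)=O(c_0^3),$$
which is at most $1$ for small $c_0$. By (7) and (8), the regret in each round is at least
$$\frac w{4e^{10}}-20\sigma\Delta\ge5\sigma\Delta>\varepsilon\Delta.$$
This is a contradiction. ∎

**Proof of Corollary 5.5.** We use values in $[0,1]$. Let $v_3\le2/\sqrt\Delta$ be the smallest active value, and let $v_j=0$ for $j>3$.

First consider an idealized process in which bidder 3 bids uniformly on her admissible bids, independently in every round. Bidders 1 and 2 then face an instance of the extended model. The preceding proof gives values $v_1,v_2$ for which their total expected payment is at most $T\min\{v_1,v_2\}-R$, where $R=\Omega(T^{5/6}/\log^{7/3}T)$. Payments are non-negative, so $\min\{v_1,v_2\}\ge R/T\ge v_3$ for large $T$. Hence three bidders are active and $v_{(2)}=\min\{v_1,v_2\}$.

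In the real process, bidder 3's utilities lie in $[0,v_3]$, so her weights stay within a factor $e^{Nv_3}$ of each other. Her bid distribution is thus always within total variation distance $Nv_3$ of uniform. The two processes can be coupled to agree in all rounds, except with probability $TNv_3\le2/\sqrt T$. Bidder 3 pays at most $Tv_3\le1$ in total, and the bidders with value zero pay nothing. The real regret is therefore at least $R-2\sqrt T-1$. ∎
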